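\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hol}{\mathrm{hol}}
\newenvironment{myproof}[1][]{\par\medskip\noindent\textbf{Proof #1.}\ }{\hfill$\blacksquare$\par\medskip}

\title{Wandering Ridge Iterates: Generic Convergence Fails for Subspace Constrained Mean Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Subspace Constrained Mean Shift (SCMS) algorithm looks for density ridges by following the projection of the gradient onto the trailing eigenspace of the Hessian. It is known to converge when started near a regular stable ridge. It is also an ascent method, so one might expect it to converge from every starting point, at least for generic data. We prove that this is false in all sufficiently large ridge dimensions $k$, once the codimension is at least $4k^{1/3}$. There are open sets of densities, and for the original Gaussian algorithm open sets of data sets, for which some SCMS sequences have no limit. Their starting points form a set of Hausdorff codimension at most one, and their limit sets realize every compact connected subset of a Euclidean space of dimension $k-O(k^{2/3})$. For samples from a normal distribution or a noisy manifold, with any of the usual bandwidths, such sequences exist with probability tending to one. The proof turns the algorithm into a nonholonomic control system whose controls are encoded in the starting point. Finally, we show that an arbitrarily small change of the update keeps the fixed points and restores convergence in all dimensions.
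\end{abstract}

\section{Introduction}

Density ridges describe the low-dimensional structure of a distribution through the gradient and Hessian of its density \cite{genovese}. They serve as models of filaments and as estimators of manifolds observed with noise \cite{qiaoyao}. The standard way to compute them is the SCMS algorithm of \cite{ozertem}, whose output is defined as the limit of an iteration. This paper asks whether that limit exists.

\subsection{The SCMS Algorithm and the Convergence Problem}

Fix $1\le k<d$ and let $p$ be a smooth function on $\R^d$, typically a density or a log-density. Write $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of $\nabla^2p$, and $\Pi$ for the orthogonal projection onto the eigenspace of the last $d-k$ of them. With $\xi=\Pi\nabla p$ and a step size $\alpha>0$, the iteration is
\begin{equation}\label{eq:scms}
x_{m+1}=x_m+\alpha\,\xi(x_m).
\end{equation}
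Following \cite{qiao}, we call this the generalized SCMS algorithm. The original algorithm is the case $p=\log\widehat f$, $\alpha=h^2$, where $\widehat f$ is the Gaussian kernel density estimator with bandwidth $h$ built from $X_1,\dots,X_n$.

Ghassabeh, Linder and Takahara \cite{ghassabeh} proved that $\widehat f(x_m)$ is nondecreasing and that the steps tend to zero. Zhang and Chen \cite{zhang} recorded the convergence of the iterates as an open question and proved linear convergence near a ridge. Qiao and Polonik \cite{qiaopolonik} found that the algorithm can miss part of the classical ridge. Qiao \cite{qiao} then identified its target, the \emph{stable ridge}, which consists of the zeros of $\xi$ that are transversally attracting for the flow of $\xi$. That paper proves convergence from a neighborhood of a regular stable ridge and asks what happens on the rest of $\R^d$.

Two analogies suggest a positive answer. Gaussian mean shift, the case $k=0$, converges from every starting point, by the \L ojasiewicz inequality \cite{absil,yamasaki}. For $k\ge1$, $\xi$ is a horizontal gradient in the sense of sub-Riemannian geometry. The \L ojasiewicz inequality fails for such fields, and Dinh, Kurdyka and Orro \cite{dko} found trajectories that accumulate on a closed curve. They also showed that this is exceptional: for a class of distributions of codimension one, bounded trajectories converge for a generic polynomial. Dinh and Kurdyka \cite{dk} proved the same for the Engel distribution, of codimension two. Random data are generic, so the question that matters statistically is the following: \emph{does SCMS converge from every starting point for almost every data set?}

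\subsection{Robust Non-Convergence: From Dynamics to Control}

We show that it does not. Non-convergence can survive every small perturbation of the density or of the data (Theorems \ref{thm:main} and \ref{thm:open}), and it occurs with probability tending to one in standard sampling models (Theorem \ref{thm:random}).

The cause is the rotation of the trailing eigenspace, the same effect that separates the stable ridge from the classical one in \cite{qiao}. Informally, suppose the iterates run around a small loop of size $r$, in steps of size $s$, using $N$ trailing directions. The loop raises $p$ by about $rs$. Because the eigenspaces rotate, the loop fails to close, by about $r^3$ in our construction. If $s\ll r^2$, shrinking loops can cover an infinite distance with a finite gain in $p$.

Such short steps require about $6N^2$ quantities to stay near zero. For a perturbed density, every loop disturbs them. However, loops in $N$ directions have of order $N^3$ independent third-order displacements. For large $N$ they can correct all the disturbances and still travel. The choice of loops comes from the starting point: near a crossing $\lambda_k=\lambda_{k+1}$, the iteration contains an expanding interval map, and every itinerary of that map is available.

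Steering by small loops is a classical idea in control theory \cite{murray}. Using the itinerary of an expanding map to control neutral directions robustly is the idea behind the blenders of Bonatti and D\'iaz \cite{bonatti}. What is new here is the count above and its realization by the Hessian of a single function.

\textbf{Paper Organization.} Section \ref{sec:class} gives the dimension assumption and defines the behavior we construct. Section \ref{sec:geometry} introduces steering points and shows that they exist. Section \ref{sec:generalized} treats the generalized algorithm. Section \ref{sec:original} treats the original algorithm and gives a convergent modification. Section \ref{sec:discussion} lists the remaining questions. All proofs are in Appendix \ref{app}.

\section{Assumptions and the Wandering Class}\label{sec:class}

Except in Proposition \ref{prop:tilt}, the following assumption is in force. We have not tried to optimize its constants.
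\begin{description}
\item[Assumption (A).] $k\ge 2\cdot10^6$ and $d\ge k+4k^{1/3}$.
\end{description}
Put $k_*=\lfloor k-100k^{2/3}\rfloor$, which is at least $k/5$. The limit set of a sequence is the set of limits of its subsequences.

\begin{definition}\label{def:wander}
A function $p$ belongs to the wandering class $\mathcal W(\alpha)$ if, for every nonempty compact connected set $\mathcal C\subset\R^{k_*}$, there is a set of starting points, of Hausdorff dimension at least $d-1$, whose sequences \eqref{eq:scms} have the following properties.
\begin{enumerate}
\item The sequence is bounded, and $\lambda_k(x_m)>\lambda_{k+1}(x_m)$ for every $m$.
\item $\sum_m\|x_{m+1}-x_m\|^2<\infty$.
\item The limit set is homeomorphic to $\mathcal C$.
\end{enumerate}
\end{definition}

\begin{remark}
By Property 1, no tie between eigenvalues ever has to be broken. By Property 2, the stopping criterion $\|\xi(x_m)\|<\epsilon$ holds for all large $m$, whatever $\epsilon>0$ is. By Property 3, the sequence nevertheless has no limit unless $\mathcal C$ is a point.
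\end{remark}

\textbf{Notation and Global Constants.} Let $N$ be the largest odd integer not exceeding $4k^{1/3}$. Put $q=N-2$ and $D=6N^2+4N+3$. Let $\mathcal T$ be the family of three-element sets of even numbers in $\{1,\dots,q\}$. Assumption (A) gives
\begin{equation}\label{eq:count}
N+\tbinom N2+D\le7N^2\le k-1,\qquad k_*\le k-3-D,\qquad |\mathcal T|\ge\tfrac16(2k^{1/3}-5)^3\ge k.
\end{equation}
Vector fields act on functions by differentiation.

\section{Geometry of the Trailing Eigenspace near a Steering Point}\label{sec:geometry}

\subsection{A Model Control System}

For $U\in\R^N$ and $1\le l\le q$, put $\zeta_l=U_l+2$, and let $l^+$ be the cyclic successor of $l$ in $\{1,\dots,q\}$. Define one-forms with affine coefficients by
\[
\beta_l=\sum_{i=1}^N\beta_{li}(U)\,dU_i=-dU_l+\zeta_{l^+}\,dU_{q+1}+2^l\zeta_l\,dU_{q+2},\qquad 1\le l\le q .
\]
Let $A$ be an antisymmetric $N\times N$ matrix, which will record areas. A piecewise smooth path $(U,A)$ is \emph{admissible} if along it
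\[
\beta_1=\dots=\beta_q=0,\qquad dA_{ij}=\tfrac12(U_i\,dU_j-U_j\,dU_i).
\]
The two \emph{leaders} $U_{q+1},U_{q+2}$ move freely and determine the rest. Put
\[
M_{ij}(U,A)=\tfrac12U_iU_j+A_{ij},\qquad
\kappa_l(U,A)=-\sum_i\beta_{li}(U)U_i+\sum_{i,j}M_{ij}\,\partial_j\beta_{li}.
\]
Along an admissible path $dM_{ij}=U_i\,dU_j$, and hence $\kappa$ is constant. A \emph{loop} is an admissible path from $(0,0)$ to $(0,0)$.

\begin{lemma}\label{lem:loops}
\begin{enumerate}
\item[(a)] Every state $(U,A)$ with $\zeta\ne0$ and $\kappa=0$ is joined to $(0,0)$ by an admissible path.
\item[(b)] The arrays $\big(\oint_\gamma U_jU_l\,dU_i\big)_{i,j,l}$ of all loops $\gamma$ form a linear space.
\item[(c)] Let numbers $t_{J,i}$, for $J\in\mathcal T$ and $i\in J$, satisfy $\sum_{i\in J}t_{J,i}=0$. Then some loop has $\oint U_jU_l\,dU_i=t_{J,i}$ whenever $J=\{i,j,l\}\in\mathcal T$.
\end{enumerate}
\end{lemma}

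\subsection{Steering Points}

Write the standard coordinates of $\R^d$ as
\[
x=(a,b,c,u_1,\dots,u_q,v,z),\qquad v\in\R^{d-k-N},\quad z\in V:=\R^{k-1},
\]
and let $E=V^\perp$. The block $v$ may be empty. We also use
\[
w_0=a+b+c,\qquad u_{q+1}=a-b,\qquad u_{q+2}=c,\qquad u=(u_1,\dots,u_N).
\]
Fix a diagonal matrix $H_0$. Its entries are $-1/2$ on $v$, then $\mu_1,\dots,\mu_q,\mu_a,\mu_b,\mu_c$ on $u_1,\dots,u_q,a,b,c$, and $\nu_1,\dots,\nu_{k-1}$ on $z$, where
\[
-\tfrac12<\mu_1<\dots<\mu_q<\mu_c<\mu_a=\mu_b<\nu_1<\dots<\nu_{k-1}<0 .
\]
Thus its $k$th and $(k+1)$th eigenvalues coincide. Let $g\in V$ have its first $N$ entries equal to one and the others zero.

Wherever $\nabla^2p(x)$ is close to $H_0$, the following objects are smooth functions of $\nabla p(x)$ and $\nabla^2p(x)$.
\begin{itemize}
\item The eigenspace $E(x)$ of the last $d-k+1$ eigenvalues, and the projection $\eta$ of $\nabla p$ onto it. Denote the components of $\eta$ along $a,b,c,u_1,\dots,u_q$ by $y_a,y_b,y_c,y_1,\dots,y_q$, and those along $v$ by $w'$. Put $y=(y_1,\dots,y_q)$ and $w=(w_0,w')$.
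\item The orthonormal basis $\mathbf f_a,\mathbf f_b$ of the eigenspace of $\{\lambda_k,\lambda_{k+1}\}$ obtained by projecting the coordinate vectors $\mathbf e_a,\mathbf e_b$ and applying Gram--Schmidt. Put
\[
\Lambda_1=\mathbf f_a^\top\nabla^2p\,\mathbf f_a-\mathbf f_b^\top\nabla^2p\,\mathbf f_b,\qquad
\Lambda_2=\mathbf f_a^\top\nabla^2p\,\mathbf f_b,\qquad
\Psi=(\Lambda_1,\Lambda_2,y_a,y_b,y_c).
\]
\end{itemize}
If also $dw'$ is close to $-dv/2$, let $Z_1,\dots,Z_N,Z_w$ be the frame of $E(x)$ dual to $du_1,\dots,du_N,dw$. Here $Z_w$ stands for one field for each component of $w$. Let $\Theta$ be the list of the $D$ functions
\[
\psi,\quad Z_i\psi,\quad Z_jZ_i\psi,\quad y_l,\quad Z_iy_l\qquad(\psi\in\Psi,\ \ i,j\le N,\ \ l\le q).
\]
For an admissible path $\gamma$ and a function $\phi$, define the holonomy
\begin{equation}\label{eq:hol}
\hol_\gamma(\phi)=\sum_{i,j,l\le N}(Z_lZ_jZ_i\phi)(0)\int_\gamma M_{ij}\,dU_l .
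\end{equation}

\begin{definition}\label{def:steer}
The origin is a steering point of a smooth function $p$ if $\nabla p(0)=g$, $\nabla^2p(0)=H_0$, $dw'(0)=-dv/2$, and the following hold.
\begin{enumerate}
\item[(S1)] $\Theta(0)=0$ and $Z_jZ_iy_l(0)=\partial_j\beta_{li}$. On the subspace $E$, $dy(0)=0$ and $d\Psi(0)=(1,0,3,3,-1)\,dw_0$.
\item[(S2)] There is a linear map $\vartheta:\R^d\to\R^{k-3-D}$ such that, with $S=(\Theta,\vartheta)$, the functions $(u,w,S,p,\|\nabla p\|^2)$ are local coordinates at $0$.
\item[(S3)] The vectors $(\hol_\gamma(\phi))_{\phi\in S}$ of all loops $\gamma$ fill $\R^{k-3}$.
\end{enumerate}
\end{definition}

These conditions involve only the derivatives of $p$ at $0$ of orders one to five. Condition (S1) places an expanding map and the model control system inside the iteration. Conditions (S2) and (S3) say that loops can adjust every remaining coordinate except $p$ and $\|\nabla p\|^2$. Those two change only at second order in each step.

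\begin{proposition}\label{prop:exist}
There is a polynomial $p^0$ of degree at most five with a steering point at the origin.
\end{proposition}

\section{Robust Non-Convergence of the Generalized SCMS Algorithm}\label{sec:generalized}

The main theorem states that a steering point forces wandering for every nearby function.

\begin{theorem}\label{thm:main}
Let $p^*$ be smooth with a steering point at the origin, and let $B$ be a closed ball centered there. There is $\varepsilon>0$ such that every $p$ with $\|p-p^*\|_{C^8(B)}\le\varepsilon$ belongs to $\mathcal W(1)$. The sequences in Definition \ref{def:wander} can be taken inside $B$.
\end{theorem}

The iteration for $f$ with step $\alpha$ is the iteration for $\alpha f$ with step one. Taking a density equal to $1+p^0/\alpha$ near the origin, with $p^0(0)=0$, gives the following.

\begin{corollary}
For every $\alpha>0$, the class $\mathcal W(\alpha)$ contains a nonempty $C^8$-open set of smooth positive probability densities.
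\end{corollary}

\begin{remark}
The sequences accumulate on $\{\lambda_k=\lambda_{k+1}\}$. They therefore do not contradict the local theory of \cite{qiao}, which assumes a uniform eigengap. They show that its hypotheses cannot be replaced by genericity, by analyticity, or by both.
\end{remark}

\section{Non-Convergence and Repair of the Original SCMS Algorithm}\label{sec:original}

Let $K_h$ be the density of $\mathcal N(0,h^2I_d)$. The original algorithm uses $p=\log(P*K_h)$, where $P$ is the empirical measure.

\begin{theorem}\label{thm:open}
For every $h>0$ there is a nonempty weakly open set $\mathcal P$ of probability measures on $\R^d$ such that $\log(P*K_h)\in\mathcal W(h^2)$ for all $P\in\mathcal P$. Consequently:
\begin{enumerate}
\item[(a)] For every large $n$, $\log\widehat f\in\mathcal W(h^2)$ for a nonempty open set of samples in $(\R^d)^n$.
\item[(b)] For an i.i.d.\ sample from any $P\in\mathcal P$, almost surely $\log\widehat f\in\mathcal W(h^2)$ for all large $n$.
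\end{enumerate}
\end{theorem}

When the bandwidth tends to zero, no special choice of the distribution is needed.

\begin{theorem}\label{thm:random}
Let $X_1,\dots,X_n$ be i.i.d.\ with density $f=P_0*K_\sigma$, where $\sigma>0$ and $P_0$ is any compactly supported probability measure. Suppose $h\sqrt{\log n}\to0$ and $nh^d\to\infty$. Then $\log\widehat f\in\mathcal W(h^2)$ on an event whose probability tends to one.
\end{theorem}

\begin{remark}
Theorem \ref{thm:random} covers the standard normal distribution and every compact manifold observed with isotropic Gaussian noise. It allows every bandwidth $h\asymp n^{-t}$ with $0<t<1/d$, as well as the one recommended in \cite{qiao}. The sequences found in its proof lie in the tails of the sample.
\end{remark}

The construction depends on steps that are nearly orthogonal to $\nabla p$. This suggests tilting each step slightly uphill:
\begin{equation}\label{eq:tilt}
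x_{m+1}=x_m+h^2\Big(\xi(x_m)+\varrho\,\|\xi(x_m)\|\frac{\nabla p(x_m)}{\|\nabla p(x_m)\|}\Big),\qquad p=\log\widehat f .
\end{equation}
The step is taken to be zero where $\nabla p=0$. The tilt restores the angle condition of \cite{absil}, and their argument then applies.

\begin{proposition}\label{prop:tilt}
Let $1\le k<d$ be arbitrary and $0<\varrho\le0.4$. The iteration \eqref{eq:tilt} has the same fixed points as SCMS. For every sample, bandwidth, starting point and rule for breaking ties, its sequence has finite length. At the limit, $\Pi\nabla p=0$ for some choice of the trailing projection $\Pi$.
\end{proposition}

\section{Discussion}\label{sec:discussion}

SCMS does not converge from every starting point for generic data. A convergence theorem valid in all dimensions must therefore restrict the starting points, impose a condition that fails on an open set of densities, or change the update as in \eqref{eq:tilt}.

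Three questions remain. First, our ridge dimension is very large, and we do not know the smallest one in which robust non-convergence occurs. Second, we show that the bad starting points have dimension at least $d-1$, but not that they have positive Lebesgue measure. Whether generic data give a limit from almost every starting point in all dimensions is not decided here. Third, our expanding map uses both the discrete step and an eigenvalue crossing. It would be interesting to know whether the same failure occurs for the continuous flow with a uniform eigengap.

\appendix
\section{Proofs}\label{app}

\subsection{Proofs for Section \ref{sec:geometry}}

We use the orbit theorem \cite{sussmann}: the points reached from a given point by concatenating integral curves of a family of smooth vector fields, forward or backward, form an immersed submanifold. This orbit is preserved by the flows, and the fields and their brackets are tangent to it.

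\begin{myproof}[of Lemma \ref{lem:loops}]
The common kernel of the $\beta_l$ is spanned by
\[
Y_1=\partial_{q+1}+\sum_{l\le q}\zeta_{l^+}\partial_l,\qquad Y_2=\partial_{q+2}+\sum_{l\le q}2^l\zeta_l\partial_l .
\]
For $j\ge1$ we have $\mathrm{ad}_{Y_2}^jY_1=\sum_l(2^{l^+}-2^l)^j\zeta_{l^+}\partial_l$. The numbers $2^{l^+}-2^l$ are distinct and nonzero. By Vandermonde's determinant, these brackets span all the fields $\zeta_{l^+}\partial_l$. Further brackets give $\zeta_j\partial_i$ and $\zeta_i\partial_i-\zeta_j\partial_j$ for all distinct $i,j\le q$. Together with $Y_1,Y_2$, they span $\R^N$ wherever $\zeta\neq0$. Hence the connected set $\{\zeta\ne0\}$ is a single orbit.

\emph{Periods.} Let $\Omega$ be the space of one-forms with polynomial coefficients of degree at most two. Let $\Omega_0$ be the subspace of those $\omega$ for which $\omega(Y_1)=Y_1F$ and $\omega(Y_2)=Y_2F$ near $U=0$, for some smooth $F$. We claim that every linear functional on $\Omega$ that vanishes on $\Omega_0$ is integration over a closed path at $0$ tangent to the span of $Y_1,Y_2$, and conversely.

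For the converse, let $\omega\in\Omega_0$. Each bracket of $Y_1,Y_2$ applied to $F$ is a polynomial. Thus $\zeta_j\partial_iF$ is a polynomial for all distinct $i,j\le q$. Comparing two values of $j$ shows that $\partial_iF$ is a polynomial. The derivatives of $F$ in the leaders are then polynomials as well. So $F$ is a polynomial, the identities hold everywhere, and $\omega$ has zero periods.

Now take a basis $\omega_1,\dots,\omega_e$ of a complement of $\Omega_0$. Lift $Y_i$ to $Y_i+\sum_j\omega_j(Y_i)\partial_{t_j}$ on $\{\zeta\ne0\}\times\R^e$. Each orbit submerses onto $\{\zeta\neq0\}$. The flows commute with translations in $t$, so the tangent space of an orbit meets $\R^e$ in the same subspace at all its points. Suppose $\theta\ne0$ annihilates this subspace. Near a point above $U=0$, the restriction of $\theta\cdot t$ to the orbit is then a function $F$ of $U$. This gives $\sum_j\theta_j\omega_j\in\Omega_0$, a contradiction. So all orbits are open, there is only one, and the claim follows.

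\emph{Exact forms.} Let $\Omega'$ be spanned by the forms with affine coefficients and the forms $\zeta_j\zeta_l\,d\zeta_i$ with $\{i,j,l\}\in\mathcal T$. We show that $\Omega'\cap\Omega_0$ is spanned by the $\beta_l$ and the ordinary exact forms in $\Omega'$. Modulo the latter, an element of $\Omega'$ is
\[
\omega=m_0U_{q+1}\,dU_{q+2}+(m_1\cdot\zeta)\,dU_{q+1}+(m_2\cdot\zeta)\,dU_{q+2}+\omega^{(2)}+\omega^{(3)},
\]
where $\omega^{(2)}$ is a combination of the $\zeta_i\,d\zeta_j$ and $\omega^{(3)}$ is a combination of the chosen $\zeta_j\zeta_l\,d\zeta_i$.

Suppose $\omega\in\Omega_0$. Then $Y_1F$ and $Y_2F-m_0U_{q+1}$ are polynomials in $\zeta$ alone. So is every bracket of length at least two applied to $F$, and hence so is $\partial_iF$ for $i\le q$. Thus $F=F_0(\zeta)+F_1(U_{q+1},U_{q+2})$, where $\partial_{q+1}F_1$ and $\partial_{q+2}F_1-m_0U_{q+1}$ are constant. This forces $m_0=0$. Let $F^{(j)}$ be the part of $F_0$ of degree $j$ in $\zeta$, and compare terms of equal degree.

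In degree one, $(m_1\cdot\zeta)\,dU_{q+1}+(m_2\cdot\zeta)\,dU_{q+2}-dF^{(1)}=\sum_l(\partial_lF^{(1)})\beta_l$.

In degree two, $\omega^{(2)}-dF^{(2)}=\sum C_{ij}\zeta_i\,d\zeta_j$ vanishes on $Y_2$ and on $Y_1$. Hence $2^jC_{ij}=-2^iC_{ji}$ and, with indices modulo $q$, $C_{ij}=-C_{j+1,i-1}$. Therefore $C_{ii}=0$, and $C_{ij}=0$ implies $C_{i-1,j+1}=0$. Since $q$ is odd, $C=0$.

In degree three, $Y_2$ multiplies each monomial in $\zeta$ by a positive number. So $F^{(3)}$ contains only the monomials $\prod_{i\in J}\zeta_i$ with $J\in\mathcal T$, and $\omega^{(3)}-dF^{(3)}$ is again a combination of the chosen forms. Their values on $Y_1$ are the monomials $\zeta_j\zeta_l\zeta_{i+1}$. These are distinct, because $i+1$ is the only odd index. Hence $\omega^{(3)}=dF^{(3)}$.

\emph{Conclusion.} For (a), first move to $U=0$, arriving with some area $A'$ such that $\kappa(0,A')=0$. The functional $U_i\,dU_j\mapsto-A'_{ij}$, $dU_j\mapsto0$ on affine forms kills the exact forms and sends $\beta_l$ to $\kappa_l(0,A')=0$. It extends to a functional on $\Omega$ that vanishes on $\Omega_0$. The corresponding closed path cancels $A'$.

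Loops correspond to the functionals that vanish on $\Omega_0$ and on the affine forms, which gives (b). For (c), the functional on $\Omega'$ that is zero on affine forms and equals $t_{J,i}$ on $\zeta_j\zeta_l\,d\zeta_i$ vanishes on $\Omega'\cap\Omega_0$. It extends in the same way.
\end{myproof}

\begin{myproof}[of Proposition \ref{prop:exist}]
We take $p^0=g\cdot x+\frac12x^\top H_0x+p_3+p_4+p_5$, where $p_j$ is homogeneous of degree $j$ and independent of $v$. Then $w'=-v/2$. Write $\partial_0,\partial_1,\dots,\partial_N$ for the constant fields dual to $w_0,u_1,\dots,u_N$, so that $\partial_a=\partial_0+\partial_{q+1}$ and $\partial_b=\partial_0-\partial_{q+1}$. The space $E(x)$ is the graph of a map $\Gamma(x):E\to V$ with $\Gamma(0)=0$, and $Z_i=\partial_i+\Gamma\partial_i$. All brackets of the $Z_i$ take values in $V$.

By \eqref{eq:count}, $V$ contains three disjoint blocks of coordinates:
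\begin{itemize}
\item $V_0$, the first $N$ coordinates, which carry $g$;
\item $V_1$, with coordinates named $z_{ij}$ for $1\le i<j\le N$;
\item $V_2$, with coordinates named $z_\phi$ for $\phi\in\Theta$.
\end{itemize}
By Cauchy's determinant, the vectors $g_j=(\mu_j-H_0|_V)^{-1}g$, for $j\in\{a,c,1,\dots,q\}$, form a basis of $V_0$. Let $\theta_j$ be the dual coordinates on $V_0$, and put $\theta_b=\theta_a$.

We use the first-order perturbation formula for spectral projections. Adding a homogeneous polynomial $F$ of degree $e\ge3$ has the following effects, up to $O(\|x\|^{e-1})$. For a standard coordinate $z$ of $V$, with eigenvalue $\nu_z$, and for $t\in E$,
\begin{equation}\label{eq:pert}
(\Gamma t)_z\ \text{ changes by }\ \partial_z\partial_{R_zt}F,\qquad R_z=(H_0|_E-\nu_z)^{-1}.
\end{equation}
Each $\chi\in\Psi\cup\{y_1,\dots,y_q\}$ changes by $L_\chi F$, where
\[
L_{\Lambda_1}=\partial_a^2-\partial_b^2,\qquad L_{\Lambda_2}=\partial_a\partial_b,\qquad L_{y_j}=\partial_j\partial_{\theta_j}\quad(j\in\{a,b,c,1,\dots,q\}).
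\]
The quadratic part of $p^0$ alone gives $y_a=\mu_aa$, and similarly for the other $y_j$.

The operators $L_\chi$ are linearly independent over the ring $\mathcal R$ generated by $\partial_1,\dots,\partial_N$ and the derivatives along $V_1\oplus V_2$. To see this, separate them by their $\theta$-derivative. What remains are the pairs $\partial_0\pm\partial_{q+1}$ and $\{4\partial_0\partial_{q+1},\ \partial_0^2-\partial_{q+1}^2\}$. Each pair is independent, by comparing powers of $\partial_0$.

\emph{Cubic terms.} Put
\begin{align*}
p_3={}&\tfrac16(a^3-b^3)+\tfrac12a^2(c+z_{\Lambda_1})+ab\,z_{\Lambda_2}+\sum_{i<j}z_{ij}Q_{ij}\\
&+\theta_a\big[\tfrac32w_0^2-\tfrac12\mu_a(a^2+b^2)+az_{y_a}+bz_{y_b}\big]
+\theta_c\big[-\tfrac12w_0^2-\tfrac12\mu_cc^2+cz_{y_c}\big]\\
&+\sum_{l\le q}\theta_l\Big[-\tfrac12\mu_lu_l^2+u_l\Big(z_{y_l}+\sum_{i<j}(\partial_i\beta_{lj}-\partial_j\beta_{li})z_{ij}\Big)\Big].
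\end{align*}
Here $Q_{ij}$ is a combination of products of two distinct variables among $a,c,u_1,\dots,u_q$, chosen as follows. By \eqref{eq:pert}, the $z$-component of $[Z_i,Z_j](0)$ is
\[
B_z(\partial_i,R_z\partial_j)-B_z(\partial_j,R_z\partial_i),\qquad B_z=\nabla^2(\partial_zp_3)|_E .
\]
Parts of $B_z$ that commute with $H_0$ contribute nothing, and neither do multiples of $dw_0^2$. So only the $Q_{ij}$ contribute. A product of two of the listed variables contributes a nonzero multiple of the wedge of their differentials, because their eigenvalues differ. These variables are coordinates on the span of $\partial_1,\dots,\partial_N$. We can therefore choose the $Q_{ij}$ so that
\begin{equation}\label{eq:bracket}
[Z_i,Z_j](0)=\partial_{z_{ij}}\qquad(i<j).
\end{equation}
The linear parts of $\Psi$ and $y_l$ are now
\[
(w_0+z_{\Lambda_1},\ z_{\Lambda_2}+3\theta_a-\theta_c,\ 3w_0+z_{y_a},\ 3w_0+z_{y_b},\ -w_0+z_{y_c})
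\]
and $z_{y_l}+\sum_{i<j}(\partial_i\beta_{lj}-\partial_j\beta_{li})z_{ij}$. With \eqref{eq:bracket}, this gives all of (S1) except the values of $(Z_iZ_j+Z_jZ_i)\chi(0)$. We shall also arrange that
\begin{equation}\label{eq:unfold}
\partial\phi/\partial z_{\phi'}(0)=\mathbf 1\{\phi=\phi'\}\qquad(\phi,\phi'\in\Theta).
\end{equation}
This already holds when $\phi$ is one of the functions $\chi$.

\emph{Quartic terms.} With $z$ ranging over the coordinates of $V_2$, consider the numbers
\begin{equation}\label{eq:three}
(Z_iZ_j+Z_jZ_i)\chi(0)\ \ (i\le j),\qquad \partial_zZ_i\chi(0),\qquad \partial_z[Z_i,Z_j]\psi(0)\ \ (i<j,\ \psi\in\Psi).
\end{equation}
They are affine functions of $p_4$. Their linear parts are the operators $2\partial_i\partial_jL_\chi$, $\partial_z\partial_iL_\chi$ and $\partial_z\partial_{z_{ij}}L_\psi+L'$. The term $L'$ comes from applying $d\psi(0)$ to $\partial_z[Z_i,Z_j](0)$. By \eqref{eq:pert}, each of its monomials has two derivatives along $V$. Neither is along $V_1$, because $d\psi(0)$ vanishes on $V_1$.

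These operators are linearly independent. In a vanishing combination, the terms with a $V_1$-derivative remove the third family, and independence over $\mathcal R$ removes the first two. So the numbers \eqref{eq:three} can be prescribed freely. Choose $p_4$ to give them the values required by (S1) and \eqref{eq:unfold}. Now (S1) holds.

\emph{Holonomy.} For a loop $\gamma$, put $I_{ijl}=\int M_{ij}\,dU_l=-\oint U_iU_l\,dU_j$. Then $I_{ijl}=I_{lji}$ and $I_{ijl}+I_{jil}+I_{jli}=0$. Expanding the brackets gives
\[
\sum I_{ijl}Z_lZ_jZ_i=\tfrac13\sum I_{ijl}[Z_l,[Z_j,Z_i]].
\]
So $\hol_\gamma$ is differentiation along a vector of $V$, which we denote by the same symbol.

This vector lies in $V^\circ=V\cap\{g,H_0g\}^\perp$, a space of dimension $k-3$. Indeed,
\begin{equation}\label{eq:integrals}
Z_ip=\eta\cdot Z_i,\qquad Z_i\|\nabla p\|^2=2(\nabla^2p\,\eta)\cdot Z_i ,
\end{equation}
and both are combinations of $y_a,y_b,y_c,y,w'$ with smooth coefficients. For $\phi=p$ or $\phi=\|\nabla p\|^2$, (S1) therefore gives $Z_lZ_jZ_i\phi(0)=\sum_{e\le q}C_{ie}\,\partial_l\beta_{ej}$ with constants $C_{ie}$. Consequently
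\[
\hol_\gamma(\phi)=-\sum_{i,e,j}C_{ie}\oint U_i\big(\beta_{ej}(U)-\beta_{ej}(0)\big)\,dU_j=0,
\]
since $\beta_e$ vanishes along $\gamma$ and $\gamma$ has zero areas. By Lemma \ref{lem:loops}(b), the vectors $\hol_\gamma$ form a subspace of $V^\circ$.

We modify $p_4$ so that this subspace is all of $V^\circ$. The vectors $H_0^{-1}g,g,H_0g,H_0^2g$ are independent. So $V^\circ$ has a basis in which each vector is orthogonal to $H_0^2g$ or to $H_0^{-1}g$. By \eqref{eq:count}, we can index this basis as $(\mathbf v^J)$ by distinct triples $J\in\mathcal T$. For each such $J$, put $e=0$ in the first case and $e=1$ in the second. Let $\pi_J(\nu)=\prod_{i\in J}(\mu_i-\nu)$, and define $\mathbf c^J\in V$ and $t_{J,i}$ by
\[
\mathbf c^J_z=\mathbf v^J_z\,\pi_J(\nu_z)\nu_z^{-e},\qquad \sum_{i\in J}\frac{t_{J,i}}{\mu_i-\nu}=\frac{\nu^e}{\pi_J(\nu)} .
\]
Letting $\nu\to\infty$ shows that $\sum_it_{J,i}=0$. Moreover $\mathbf c^J\cdot g_l=0$ for $l\in J$, because $\mathbf v^J$ is orthogonal to $H_0^{-e}g$, $H_0^{1-e}g$ and $H_0^{2-e}g$.

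Let $F=\sum_J(\mathbf c^J\cdot z)\prod_{i\in J}u_i$. It is killed by every $L_\chi$ and every $L'$, so adding a multiple $\rho F$ to $p_4$ leaves \eqref{eq:three} unchanged. By Lemma \ref{lem:loops}(c), there is a loop $\gamma_J$ with periods $t_{J,i}$ on the triple $J$ and zero periods on the other triples of $\mathcal T$. For $J=\{i,j,l\}$ it satisfies $I_{ijl}+I_{ilj}=t_{J,i}$. By \eqref{eq:pert}, adding $\rho F$ changes $\hol_{\gamma_J}(z)$ by
\[
\rho\,\mathbf c^J_z\sum_{i\in J}\frac{t_{J,i}}{\mu_i-\nu_z}=\rho\,\mathbf v_z^J .
\]
For large $\rho$ the vectors $\hol_{\gamma_J}$ are independent. The holonomies then fill $V^\circ$.

\emph{Quintic terms.} The part of \eqref{eq:unfold} that remains concerns $\partial_z(Z_iZ_j+Z_jZ_i)\psi(0)$ for $z$ in $V_2$. These numbers are affine in $p_5$, with the independent linear parts $2\partial_z\partial_i\partial_jL_\psi$. So they can be prescribed, and $p_5$ affects nothing arranged earlier.

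Since $V_2\subset V^\circ$, \eqref{eq:unfold} shows that $d\Theta(0)$ has rank $D$ on $V^\circ$. Choose $\vartheta$ so that $dS(0):V^\circ\to\R^{k-3}$ is an isomorphism. This gives (S3). The common kernel of $du,dw,dp,d\|\nabla p\|^2$ at $0$ is $V^\circ$, which gives (S2).
\end{myproof}

\subsection{Proofs for Section \ref{sec:generalized}}

\begin{myproof}[of Theorem \ref{thm:main}]
The sequence is built in blocks of steps, called laps. Each lap imitates an admissible path on a small scale. The holonomy \eqref{eq:hol} always refers to $p^*$. All other objects refer to $p$.

\medskip\noindent\emph{Step 1: a finite set of programs.}
Let $\mathbf b_+=(-1,-1)$, $\mathbf b_-=(-1,1)$ and $\mathbf b_0=(\frac12,0)$. A \emph{program} is a piecewise constant map from an interval $[0,T]$ to $\{\mathbf b_+,\mathbf b_-,\mathbf b_0\}$. Used as the velocity of the leaders, it determines an admissible path from any initial state.

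Let $\mathcal B=\{\|U\|\le1,\|A\|\le1\}$. Take $(U,A)\in\mathcal B$ with $\kappa=0$, and signs $\varsigma_\phi=\pm1$ for $\phi\in S$. By Lemma \ref{lem:loops}(a) and (S3), some admissible path from $(U,A)$ to $(0,0)$ has holonomy $\varsigma$. Every vector of $\R^2$ is a nonnegative combination of $\mathbf b_+,\mathbf b_-,\mathbf b_0$. Switching rapidly among them approximates this path, and gives a program whose path $\gamma$ satisfies
\begin{equation}\label{eq:program}
\|U(T)\|<\tfrac12,\qquad\|A(T)\|<\tfrac12,\qquad|\hol_\gamma(\phi)-\varsigma_\phi|<\tfrac14\quad(\phi\in S).
\end{equation}
These inequalities persist for nearby initial states. By compactness, there are $\delta_0>0$ and finitely many programs such that \eqref{eq:program} can be achieved for every $\varsigma$ and every $(U,A)\in\mathcal B$ with $\|\kappa\|\le\delta_0$.

Fix $R$ so that $\|U\|,\|A\|\le R-1$ along all paths of these programs that start in $\mathcal B$. Let $R'$ bound the norms of the last two columns of $(\beta_{li}(U))$ for $\|U\|\le R$. Put $C_y=4R'+2$.

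\medskip\noindent\emph{Step 2: scales and corrected coordinates.}
From now on, constants in $O(\cdot)$ depend only on $p^*$ and the programs. We choose a small $\delta>0$, put $\varepsilon=\delta^4$, and then choose a large $\ell_0$. In lap $\ell\ge\ell_0$ the scales are
\[
r=r_\ell=\ell^{-1/3},\qquad s=s_\ell=r^{5/2}.
\]
Thus $r^3\ll s\ll r^2$, $\sum r_\ell^3=\infty$ and $\sum r_\ell s_\ell<\infty$.

By (S2), the map $\Xi=(u,w,S,p-p^*(0),\|\nabla p\|^2-\|g\|^2)$ is a chart on a fixed ball about $0$. Its image contains the cube $[-\varepsilon,\varepsilon]^d$. Let $W$ be the preimage of this cube. It lies within $O(\varepsilon)$ of the origin. On $W$, the derivatives of $p$ up to order eight differ by $O(\varepsilon)$ from those of $p^*$ at $0$. Eight derivatives of $p$ control four derivatives of each $\phi\in S$, which is all we use.

Rescale and translate $\mathcal C$ into $(-\varepsilon/4,\varepsilon/4)^{k-3-D}$. Choose points $\vartheta_\ell$ of this cube, with limit set $\mathcal C$, such that $\|\vartheta_{\ell+1}-\vartheta_\ell\|\le r_\ell^3/4$. This is possible since $\sum r_\ell^3=\infty$: for each large $j$ in turn, follow a polygon that stays within $1/j$ of $\mathcal C$ and passes within $1/j$ of all its points.

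Write $\Delta$ for the increment in one step. To a sequence $(x_m)$ we attach areas by $A=0$ at $m=0$ and $\Delta A_{ij}=\frac12(u_i\Delta u_j-u_j\Delta u_i)$. We call $(x,A)$ the state. With $M_{ij}=M_{ij}(u,A)$, define for $\phi\in S$
\begin{equation}\label{eq:hat}
\phi^\flat=\phi-w\cdot Z_w\phi,\qquad
\widetilde\phi=\phi^\flat-\sum_iu_iZ_i\phi+\sum_{i,j}M_{ij}Z_jZ_i\phi .
\end{equation}
Each $\widetilde\phi$ has a target $\phi_\ell$ and a tolerance $\tau_\phi$ in lap $\ell$:
\[
\begin{array}{c|ccccc}
\phi&\Psi&Z_i\psi,\ y_l&Z_jZ_i\psi&Z_iy_l&\vartheta\\\hline
\phi_\ell&(0,0,2s,-2s,0)&0&0&r\beta_{li}(0)&\vartheta_\ell\\
\tau_\phi&\delta s&\delta r^2&\delta r&\delta r&\delta r
\end{array}
\]
Every tolerance is much larger than $r^3$. From one lap to the next, targets change by at most $r^3/4$ and tolerances by $O(r^4)$.

A state with $x\in W$ is \emph{ready} for lap $\ell$ if
\begin{gather}
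\|u\|\le r,\qquad\|A\|\le r^2,\qquad|\widetilde\phi-\phi_\ell|\le\tau_\phi\quad(\phi\in S),\label{eq:R1}\\
|w_0|\le2s,\qquad\|w'\|\le\delta^2s,\qquad\|y^\flat\|\le C_ys.\label{eq:R2}
\end{gather}
It is \emph{in range} if \eqref{eq:R2} holds, and \eqref{eq:R1} holds with the bounds $Rr$, $Rr^2$ and $2\tau_\phi$.

At a state in range, solve \eqref{eq:hat} for $\phi$ and use (S1). This gives successively $Z_jZ_i\psi=O(r)$, then $Z_i\psi=O(r^2)$, and then
\begin{equation}\label{eq:Psi}
\Psi=(w_0,\ 0,\ 3w_0+2s,\ 3w_0-2s,\ -w_0)+O(\delta s).
\end{equation}
For $\phi=Z_iy_l$ and then $\phi=y_l$, it gives
\begin{equation}\label{eq:B}
Z_iy_l=r\beta_{li}(u/r)+O(\delta r),\qquad\kappa(u/r,A/r^2)=O(\delta).
\end{equation}
All components of $\eta$ along $E$ are $O(s)$. So $\eta=O(s)$, and the step is $O(s)$.

As in \eqref{eq:integrals}, the derivatives of $p$ and $\|\nabla p\|^2$ along $\xi$ are $\|\xi\|^2$ and $2\xi^\top\nabla^2p\,\xi$. These two functions therefore change by $O(s^2)$ in a step. Lap $\ell$ will have $O(r/s)$ steps, so their total variation is $O(\sum_{\ell\ge\ell_0}r_\ell s_\ell)$, which tends to zero as $\ell_0\to\infty$. The last two components of $\Xi$ will start at $O(s_{\ell_0})$. In range, the others are $O(r)$, except that $\vartheta=\vartheta_\ell+O(r)$. Hence the sequences constructed below cannot leave $W$, and we need only check the inequalities.

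\medskip\noindent\emph{Step 3: one step.}
Say that a state \emph{has sign} $\sigma\in\{\pm1\}$ if $\omega=w_0/s$ satisfies $\sigma\omega\in[\frac1{12},\frac54]$. Consider such a state in range. By \eqref{eq:Psi}, $\sigma\Lambda_1\ge s/13$ and $\Lambda_2=O(\delta s)$. Hence $\lambda_k>\lambda_{k+1}$, and
\[
\xi=\eta-Q\eta,
\]
where $Q$ projects onto the eigenvector of $\lambda_k$. Up to $O(\delta)$, $Q$ equals $\mathbf e_a\mathbf e_a^\top$ if $\sigma=1$ and $\mathbf e_b\mathbf e_b^\top$ if $\sigma=-1$. Its range lies in the plane of $\mathbf f_a,\mathbf f_b$, which is within $O(\varepsilon)$ of the plane of $\mathbf e_a,\mathbf e_b$. Using \eqref{eq:Psi} again,
\begin{gather}
\omega+\Delta\omega=3\omega-2\sigma+O(\delta),\qquad
(\Delta u_{q+1},\Delta u_{q+2})=s\,(2-3|\omega|,\ -\omega)+O(\delta s),\label{eq:driver}\\
\Delta u_l=y_l^\flat+O(\varepsilon s)\quad(l\le q),\qquad \Delta w'=-\tfrac12w'+O(\varepsilon s).\label{eq:others}
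\end{gather}
The step lies in $E(x)$, so $\Delta\phi=\sum_iZ_i\phi\,\Delta u_i+Z_w\phi\cdot\Delta w+O(s^2)$ for each function $\phi$ that occurs here. In particular, by \eqref{eq:B},
\begin{equation}\label{eq:flat}
\Delta y^\flat_l=r\sum_i\beta_{li}(u/r)\,\Delta u_i+O(\delta rs).
\end{equation}
The first $q$ columns of $(\beta_{li})$ form $-I_q$, and $|\Delta u_{q+1}|+|\Delta u_{q+2}|\le4s$. So the new value of $\|y^\flat\|$ is at most
\[
(1-r)C_ys+4R'rs+O(\delta rs)\le C_ys-rs .
\]
Since $s_{\ell+1}/s_\ell=1-O(r^3)$, this bound and \eqref{eq:driver}--\eqref{eq:others} show that the new state satisfies \eqref{eq:R2}, even with $s_{\ell+1}$ in place of $s$.

Finally, $\Delta M_{ij}=u_i\Delta u_j+O(s^2)$. The terms of first and second order in \eqref{eq:hat} cancel, and we are left with
\begin{equation}\label{eq:increment}
\Delta\widetilde\phi=\sum_{i,j,l}M_{ij}\,(Z_lZ_jZ_i\phi)\,\Delta u_l+\rho\cdot\Delta w+O(s^2),
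\end{equation}
where $\rho=-\sum_iu_iZ_wZ_i\phi+\sum_{i,j}M_{ij}Z_wZ_jZ_i\phi$. Note that $\rho=O(r)$ and $\Delta\rho=O(s)$.

\medskip\noindent\emph{Step 4: one lap.}
A program of duration $T$ prescribes signs for $\lceil Tr/s\rceil$ steps, with step $j\ge0$ placed at time $js/r$. The signs are all $+$ while the program equals $\mathbf b_+$, all $-$ while it equals $\mathbf b_-$, and alternating while it equals $\mathbf b_0$.

Suppose a sequence starts from a ready state. Follow it up to the end of the lap, or up to the first state that is out of range or lacks the prescribed sign. In the three cases, the map $\omega\mapsto3\omega-2\sigma$ has the reference orbits $1$, $-1$ and $\pm\frac12$. Along them, $(2-3|\omega|,-\omega)$ has averages $\mathbf b_+$, $\mathbf b_-$ and $\mathbf b_0$. Read backward, \eqref{eq:driver} is a contraction by $1/3$. So $\omega$ is within $O(\delta+3^{-i})$ of the reference orbit when $i$ further steps are taken in the current piece of the program. Therefore the leaders of $u/r$ follow the programmed path up to $O(\delta)$.

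Summing \eqref{eq:flat} and dividing by $r^2$ shows that all partial sums of $\sum_i\beta_{li}(u/r)\Delta u_i/r$ are $O(\delta+r^{1/2})$. The piecewise linear interpolants of
\[
u/r,\qquad A/r^2,\qquad r^{-3}\textstyle\sum M_{ij}\Delta u_l\quad(\text{summed over the steps so far})
\]
are uniformly Lipschitz in time. Let $\delta\to0$, with $\ell_0$ large as a function of $\delta$. By the Arzel\`a--Ascoli theorem they have limit points. In any limit, the first two form an admissible path with the programmed leaders, and the third is $\int M_{ij}\,dU_l$. Such a path is determined by its initial state. Hence, for small $\delta$, the three quantities are uniformly as close as we wish to those of the program's path. In particular $\|u\|<Rr$ and $\|A\|<Rr^2$ throughout.

In \eqref{eq:increment}, summation by parts gives $\sum\rho\cdot\Delta w=O(rs)$, because $w=O(s)$. The remainders also add up to $O(rs)$, and $rs=o(r^3)$. So $\widetilde\phi$ changes by $O(r^3)=o(\tau_\phi)$.

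Thus the sequence stays in range for as long as it has the prescribed signs. Suppose it has them for the whole lap, and that the program satisfies \eqref{eq:program} at a point within $O(r^{1/2})$ of the initial $(u/r,A/r^2)$. Then at the end of the lap
\begin{equation}\label{eq:lap}
\|u\|\le\tfrac34r,\qquad\|A\|\le\tfrac34r^2,\qquad
\big|\widetilde\phi_{\rm end}-\widetilde\phi_{\rm start}-\varsigma_\phi r^3\big|\le\tfrac12r^3 .
\end{equation}

\medskip\noindent\emph{Step 5: an invariant cone.}
Let
\[
\mathcal K=\{t\in\R^d:\ \|du(t)\|\le4|dw_0(t)|,\ \ \|dv(t)\|+\|dz(t)\|\le\delta^2|dw_0(t)|\}.
\]
Consider a state in range that has a sign, and $t\in\mathcal K$ with $dw_0(t)=1$. By (S1),
\[
d\Lambda_2(t)=O(\delta^2),\qquad \partial_t\eta=3\mathbf e_a+3\mathbf e_b-\mathbf e_c+O(\delta^2).
\]
More precisely, the $v$-component of $\partial_t\eta$ is $-dv(t)/2+O(\varepsilon)$. Its $z$-component is $O(\varepsilon)$, because $\eta=O(s)$ lies in $E(x)$, which is within $O(\varepsilon)$ of $E$.

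In the basis $\mathbf f_a,\mathbf f_b$, the projection $Q$ is a smooth function of $\Lambda_2/\Lambda_1$. The derivative of this ratio along $t$ is $O(\delta/s)$. So $(\partial_tQ)\eta$ is $O(s)$ plus a vector of length $O(\delta)$ in the plane of $\mathbf f_a,\mathbf f_b$. The derivative of one step sends $t$ to $t'=t+(I-Q)\partial_t\eta-(\partial_tQ)\eta$, and we obtain
\[
dw_0(t')=3+O(\delta),\qquad\|du(t')\|\le4+\sqrt{10}+O(\delta),\qquad\|dv(t')\|+\|dz(t')\|\le\delta^2+O(\delta^4).
\]
Hence a step preserves $\mathcal K$ and expands $dw_0$ on it by a factor of at least two.

Take a segment of starting points parallel to $\mathbf e_a+\mathbf e_b\in\mathcal K$. Suppose that all its sequences are in range up to time $m$ and have the same signs before time $m$. We call the set of their states at time $m$ an \emph{arc}. It is a graph over an interval of $w_0$ of length at most $4s$. The positions at time $j\le m$ form a set of diameter $O(2^{j-m}s)$. Summing over $j$ shows that $A$ varies by $O(s)$ along the arc. Each $\widetilde\phi$ therefore varies by $O(s)$.

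For $\psi\in\Psi$ we need more. By \eqref{eq:hat} and (S1), the derivative of $\widetilde\psi$ in $A$ is $O(\varepsilon)$, and its derivative along unit vectors of $\mathcal K$ is $O(\delta^2)$. So $\widetilde\psi$ varies by $O(\delta^2s)$. In all cases,
\begin{equation}\label{eq:osc}
\widetilde\phi\ \text{ varies by less than }\tau_\phi/4\text{ along an arc,}
\end{equation}
and $(u/r,A/r^2)$ varies by $O(r^{1/2})$.

\medskip\noindent\emph{Step 6: choosing the starting point.}
Call an arc \emph{full} if $w_0$ covers $[-\frac54s,\frac54s]$ on it. On a full arc, the states with a given sign form a closed subarc. By \eqref{eq:driver}, one step sends its endpoints to $\omega=\pm\frac74+O(\delta)$. Its image is therefore full again.

Let $\bar x$ be the point with $\Xi(\bar x)=(0,0,(\phi_{\ell_0})_{\phi\in S},0,0)$. Start from the segment $\bar x+t(\mathbf e_a+\mathbf e_b)/2$, where $|t|\le\frac32s_{\ell_0}$. On it $u=0$, $A=0$ and $w_0=t$, while $w'$ and $y^\flat$ are $O(\varepsilon s)$. The derivative bounds behind \eqref{eq:osc} apply to it. So it is a full arc of ready states.

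Suppose we have a full arc of states ready for lap $\ell$. Pick one of them, and choose $\varsigma_\phi$ opposite in sign to $\widetilde\phi-\phi_\ell$ there (either sign if this is zero). By \eqref{eq:B}, $\|\kappa\|\le\delta_0$ at its rescaled state. Step 1 then supplies a program satisfying \eqref{eq:program}. At each step of the lap, keep the subarc with the prescribed sign. By Step 4, the states stay in range, and the final full arc satisfies \eqref{eq:lap}.

These states are ready for lap $\ell+1$. Only the last part of \eqref{eq:R1} needs checking. Consider the error $|\widetilde\phi-\phi_\ell|$ at the start of the lap. If it was at most $\tau_\phi/2$, it has grown by at most $2r^3$ and is within the new tolerance. If it was larger, then by \eqref{eq:osc} the sign $\varsigma_\phi$ pointed toward the target. By \eqref{eq:lap} the error has decreased by at least $r^3/4$, after allowing for the motion of the target. The tolerance has decreased by only $O(r^4)$.

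By induction we obtain nested nonempty compact subsegments of the initial segment. Let $x_0$ lie in all of them. Its sequence stays in $W$ and always has a sign, so the eigengap is open at every iterate. Also $\sum\|\Delta x\|^2=O(\sum r_\ell s_\ell)<\infty$. Along the sequence, $u$, $w$ and $\Theta$ tend to zero, $p$ and $\|\nabla p\|^2$ converge, and $\vartheta=\vartheta_\ell+O(r_\ell)$ during lap $\ell$. In the chart $\Xi$, the limit set is the product of $\mathcal C$ and a point.

The inequalities on the initial segment were strict, so the construction applies to all its small translates. The resulting starting points project, along $\mathbf e_a+\mathbf e_b$, onto a $(d-1)$-dimensional disc. They therefore have Hausdorff dimension at least $d-1$.
\end{myproof}

\subsection{Proofs for Section \ref{sec:original}}

\begin{myproof}[of Theorem \ref{thm:open}]
Dilating the data by $h$ conjugates the algorithm with bandwidth one to the algorithm with bandwidth $h$. So assume $h=1$. For $L>0$ put $p_L(x)=L^2p^0(x/L)$. This rescaling of a function conjugates \eqref{eq:scms} by $x\mapsto Lx$ and leaves the step size unchanged.

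If $\widetilde P$ is the probability measure proportional to $e^{-\|t\|^2/2}P(dt)$, then
\[
\log(P*K_1)(x)=\text{const}-\tfrac12\|x\|^2+\log\int e^{x\cdot t}\,\widetilde P(dt).
\]
This function has the same derivatives of orders one to five at $0$ as $p_L$ if $\widetilde P$ has mean $Lg$, covariance $I+H_0$, and $j$th cumulant $L^{2-j}\nabla^jp^0(0)$ for $j=3,4,5$. As $L\to\infty$, the required centered moments tend to those of the nondegenerate law $\mathcal N(0,I+H_0)$.

The moment vector of this law is interior to the convex hull of $\{(t^\iota)_{1\le|\iota|\le5}:t\in\R^d\}$. Otherwise a supporting hyperplane would give a nonzero nonnegative polynomial with Gaussian mean zero. So for large $L$ a finitely supported $\widetilde P$ with the required cumulants exists. Let $P^*$ be the corresponding $P$. Then $p^*(x)=L^{-2}\log(P^*\!*K_1)(Lx)$ has a steering point at the origin.

The map $P\mapsto\log(P*K_1)$ is continuous from the weak topology to $C^8$ of any ball. Theorem \ref{thm:main} gives the neighborhood $\mathcal P$ of $P^*$. For all large $n$ it contains the empirical measure of some $n$ points, which gives (a). Part (b) follows from the almost sure weak convergence of empirical measures.
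\end{myproof}

\begin{myproof}[of Theorem \ref{thm:random}]
The preceding proof provides a ball $B$ and an open set $\mathcal O\subset C^8(B)$ of positive functions, whose logarithms have wandering sequences inside $B$ for step size one. The set $\mathcal O$ may be taken invariant under multiplication by positive constants. It then contains a finite sum $\sum_{i\le n_0}K_1(\cdot-t_i)$.

Let $F=\sum_tK_1(\cdot-t)$, where $t$ runs over a Poisson process of unit intensity. We have $\|K_1(\cdot-t)\|_{C^8(B)}\le Ce^{-\|t\|^2/4}$. So for a large radius $R$, the points with $\|t\|>R$ contribute little with probability at least $1/2$. Independently, with positive probability, the process has exactly $n_0$ points with $\|t\|\le R$, one close to each $t_i$. Hence $\pi_0=\mathbb P(F\in\mathcal O)>0$.

Fix $J$ distinct rays from the origin. For large $n$, the $j$th ray contains a point $x^j$ with $f(x^j)=1/(nh^d)$. These points tend to infinity, and $\|x^j\|=O(\sqrt{\log n})$. Since $\|\nabla\log f(x)\|\le C(1+\|x\|)$ and $h\sqrt{\log n}\to0$, the intensity
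\[
nh^df(x^j+ht)=f(x^j+ht)/f(x^j)
\]
tends to one locally uniformly in $t$. For large $n$ it is at most $\exp(\|t\|+\|t\|^2/8)$.

The $J$ point processes $\{(X_i-x^j)/h\}_{i\le n}$ therefore converge jointly to independent Poisson processes of unit intensity. The bound on the intensity makes the expected $C^8(B)$ contribution of distant points uniformly small. So the functions
\[
F_{n,j}=\sum_iK_1\big(\cdot-(X_i-x^j)/h\big)=nh^d\,\widehat f(x^j+h\,\cdot)
\]
converge jointly in distribution, in $C^8(B)$, to independent copies of $F$. By the portmanteau theorem,
\[
\liminf_{n\to\infty}\mathbb P(F_{n,j}\in\mathcal O\text{ for some }j\le J)\ge1-(1-\pi_0)^J .
\]
On this event $\log\widehat f\in\mathcal W(h^2)$. Letting $J\to\infty$ completes the proof.
\end{myproof}

\begin{myproof}[of Proposition \ref{prop:tilt}]
The step $\Delta x$ satisfies $(1-\varrho)h^2\|\xi\|\le\|\Delta x\|\le(1+\varrho)h^2\|\xi\|$, so the fixed points are the zeros of $\xi$. The Hessian of $p=\log\widehat f$ is $-h^{-2}I$ plus a positive multiple of a covariance matrix. Using $(1+\varrho)^2\le2$, we get
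\[
\Delta p\ge\nabla p\cdot\Delta x-\frac{\|\Delta x\|^2}{2h^2}\ge h^2\varrho\,\|\xi\|\,\|\nabla p\|\ge\frac{\varrho}{1+\varrho}\|\nabla p\|\,\|\Delta x\|.
\]
The superlevel sets of $p$ are compact. So the sequence is bounded, and $p(x_m)$ increases to a limit $p_\infty$. Put $e_m=p_\infty-p(x_m)$. If some $e_m=0$, the sequence is constant from then on.

Otherwise we use the \L ojasiewicz inequality. Since $p$ is real analytic and equals $p_\infty$ on the compact limit set, there are $c>0$ and $\theta\in(0,1)$ such that $\|\nabla p\|\ge c|p-p_\infty|^\theta$ near that set. For large $m$ this gives
\[
\|x_{m+1}-x_m\|\le C\,e_m^{-\theta}(e_m-e_{m+1})\le\frac{C}{1-\theta}\big(e_m^{1-\theta}-e_{m+1}^{1-\theta}\big).
\]
So the length is finite. Finally, $\xi(x_m)\to0$, and any limit point of $\Pi(x_m)$ is a trailing projection at the limit that annihilates $\nabla p$.
\end{myproof}

\end{document}
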